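\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\KT}{\mathrm{KT}}
\newcommand{\Ber}{\mathrm{Ber}}
\renewcommand{\phi}{\varphi}
\allowdisplaybreaks

\begin{document}

\title{The Price of Monotonicity in $\cX$--Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stochastic bandits on an arbitrary measurable space of arms and ask what it costs to require that the expected reward never decrease from one round to the next, in any environment. We determine the worst-case cost up to logarithmic factors. If some strategy has regret $\tO(n^\gamma)$ on a class of mean-payoff functions, where $1/2\le\gamma<1$, then a monotone strategy has regret $\tO\bigl(n^{(1+4\gamma)/(3+2\gamma)}\bigr)$ on that class. The reduction involves neither the number of arms nor any geometry. For every $\gamma$ we construct a class on which no monotone strategy has a smaller exponent. In particular, $\sqrt n$ becomes $n^{3/4}$. We also identify cases in which the cost is only logarithmic. The original rate is preserved at every fixed function. It is preserved uniformly over the weakly Lipschitz functions of any dissimilarity, over functions of bounded near-optimality dimension, and over concave functions.
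\end{abstract}

\section{Introduction}

In a stochastic bandit problem a decision maker repeatedly chooses an arm and receives a random reward whose law depends on that arm. Strategies are usually ranked by their regret, which is a sum over time. A small sum says little about when the losses occur. A strategy with optimal regret may perform well for a long while and then, at a date known in advance, become much worse.

Bubeck, Munos, Stoltz and Szepesv\'ari~\cite{BMSS} raised this point for $\cX$--armed bandits, in which the arms form a general measurable space. They objected to the doubling trick because each restart causes a foreseeable fall in performance, and they counted the absence of restarts among the advantages of their strategy HOO over the zooming algorithm of~\cite{KSU}. Removing the restarts, however, does not remove all the falls (see Remark~\ref{rem:inv}). In this paper we study the underlying requirement. We call a strategy \emph{monotone} if, in every environment, its expected reward is a nondecreasing function of time.

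A general space of arms makes this requirement demanding. A good strategy may have to play arms that it knows to be poor, because their rewards indicate where to look next, and there may be far too many arms to try them all. A monotone strategy can afford such exploration only if it has held back some other improvement with which to pay for it. It is not clear that such an improvement always exists, or that it can be found in time.

We show that it can, and we determine how long this takes. Suppose that an unconstrained strategy reaches a given accuracy in $m$ rounds, with regret $B(m)$. Then a monotone strategy reaches it in about $m^{3/2}B(m)$ rounds, and in general no fewer suffice. In terms of regret exponents, the price of monotonicity is the map
\[
\gamma\ \longmapsto\ \frac{1+4\gamma}{3+2\gamma}\,.
\]

\paragraph{Relation to the literature.}
For classification, the existence of a consistent rule with a monotone learning curve was asked in~\cite{DGL} and established by Pestov~\cite{Pes}. The closest work to ours is that of Bousquet et al.~\cite{BDKMMS}, who showed that any classifier can be made monotone at an additive cost of order $\sqrt{(\ln n)/n}$ in the risk. There, a candidate can be trained and tested without being used. In a bandit problem, training and testing are themselves part of the learning curve.

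For finitely many arms, rules that improve in conditional expectation at each step are classical under the name of absolute expediency~\cite{LT,BMS}. Monotonicity on average over a prior is studied in~\cite{AMSW}. Conservative bandits~\cite{WSLS} keep the cumulative reward above a fraction of that of a default arm, and uniform last-iterate guarantees~\cite{LLWY} bound the instantaneous regret by a decreasing function. Neither of the last two properties prevents the expected reward from falling. Our contribution adds to these works in two ways:
\begin{description}
\item[(i)] we show that, in contrast with classification, monotonicity has a polynomial price in bandit problems, and we find its exact exponent;
\item[(ii)] we show that the price is only logarithmic in the setting of~\cite{BMSS}, for every dissimilarity, whether or not it is a metric or admits a tree of coverings.
\end{description}
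The ideas that our construction borrows are listed in Section~\ref{sec:disc}.

\paragraph{Outline.}
\begin{enumerate}
\item Section~\ref{sec:setup} defines the problem.
\item Section~\ref{sec:AET} describes the strategy, called AET (\emph{audit, earn, try}).
\item Section~\ref{sec:main} states the upper bounds, their consequences for particular classes, and the matching lower bound.
\item Section~\ref{sec:disc} explains the exponent and discusses earlier work and limitations. The proofs are in the Appendix.
\end{enumerate}

\section{Problem setup}\label{sec:setup}

Let $\cX$ be a measurable space. An \emph{environment} is a probability kernel from $\cX$ to $[0,1]$, and $f(x)$ denotes the mean reward of arm $x$. In round $n$ a \emph{strategy} selects an arm $X_n$, using its past observations and private random variables, and receives a reward drawn from the law of that arm. We write
\[
f^*=\sup_{x\in\cX}f(x)\,,\qquad R_n=\sum_{t=1}^n\bigl(f^*-f(X_t)\bigr)\,,
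\]
and call $\E[R_n]$ the regret. The regret \emph{on a class} $\cF$ of functions is its supremum over the environments with $f\in\cF$. For a measure $P$ we write $Pf=\int f\,dP$. The symbol $\tO$ hides constants and powers of $\ln n$.

\begin{definition}[Monotone strategy]
A strategy is \emph{monotone} if $\E f(X_{n+1})\ge\E f(X_n)$ for all $n\ge1$ and all environments on $\cX$.
\end{definition}

\begin{definition}[Rate]
A \emph{rate} is a sequence $B$ with $B(1)=1$ such that $B(n)/\sqrt n$ is nondecreasing and $\eps(n)=B(n)/n$ is nonincreasing. A strategy \emph{meets $B$ at $f$} if $\E[R_n]\le B(n)$ for all $n$ in the Bernoulli environment with mean $f$.
\end{definition}

A rate satisfies $\sqrt n\le B(n)\le n$, and $\eps(m)\le(n/m)\,\eps(n)$ for $m\le n$. Every regret bound $\tO(n^\gamma)$ with $1/2\le\gamma<1$ is covered by a rate $\min\{n,\,An^\gamma\ln^k(n+A)\}$ with $A$ large.

\begin{remark}\label{rem:inv}
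In a Bernoulli environment with constant mean $c\in(0,1)$, the arms $X_1,X_2,\ldots$ of a monotone strategy all have the same law. Indeed, for $f=c+\eta\one_A$ we have $\E f(X_n)=c+\eta\,\P(X_n\in A)$. Letting $\eta\to0$ from either side shows that, at $\eta=0$, the sequence $\P(X_n\in A)$ is both nondecreasing and nonincreasing. Thus HOO, when it plays the centers of dyadic cells, is not monotone. More generally, the effect of any false alarm must be cancelled exactly, however rare the alarm is.
\end{remark}

\section{The Audit--Earn--Try (AET) strategy}\label{sec:AET}

The inputs are a strategy $\phi$, a rate $B$ and an arbitrary probability measure $\lambda$ on $\cX$. AET maintains a distribution $P$ from which it normally plays. It looks inside $P$ for a small certified improvement, uses this improvement to earn a surplus, and spends the surplus on supervised trials of $\phi$. Two further devices make the result exactly monotone. A rarely used \emph{mirror} cancels the false alarms, and random timing spreads gains and losses evenly.

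Each reward $Y$ is first replaced by a $\Ber(Y)$ bit. Means are compared through the angular distance
\[
\vartheta(u,v)=\bigl|\arcsin\sqrt u-\arcsin\sqrt v\,\bigr|\,,\qquad u,v\in[0,1]\,.
\]

\paragraph{Labels.}
With binary rewards, the random choices of $\phi$ can be made in advance for all reward sequences. A \emph{copy} of $\phi$ is the resulting random family $(x_y)$, indexed by finite binary strings, where $x_y$ is the arm played after observing $y$. Let $q_{t,c}$ be the law of the $t$-th arm of $\phi$ when its rewards are independent $\Ber(c)$ bits. Let $\mathrm{As}$ be the arcsine law on $[0,1]$, with density $1/(\pi\sqrt{c(1-c)})$, and let $\KT(y)$ be the probability of the string $y$ under independent $\Ber(c)$ bits, averaged over $c\sim\mathrm{As}$. Let $a_k$, $k\ge1$, be proportional to $1/(k\ln^2(k+1))$ and sum to one. Put
\[
\bar\lambda=\frac12\,\lambda+\frac12\sum_{t\ge1}a_t\int q_{t,c}\,d\mathrm{As}(c)\,.
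\]
Before playing, AET draws, all independently, points $x_1,x_2,\ldots$ from $\bar\lambda$ (the \emph{pool}) and copies $(x_{k,y})_y$, $k\ge1$, of $\phi$. It then acts on a countable set $\cI$ of labels, equipped with a probability $\mu$:
\begin{center}
\begin{tabular}{lll}
label & arm played & weight $\mu$\\ \hline
$0$ & a fresh draw from $\lambda$ & $1/3$\\
$k\ge1$ & $x_k$ & $a_k/3$\\
$(k,y)$ & $x_{k,y}$ & $a_k\,a_{|y|+1}\,\KT(y)/3$
\end{tabular}
\end{center}
Here $|y|$ is the length of $y$. Given the preliminary draws, a label $i$ returns Bernoulli bits, whose mean we denote by $f(i)$.

\paragraph{Stages.}
AET runs in stages $s=s_0,s_0+1,\ldots$, where $s_0$ is a large absolute constant. Its \emph{state} is a pair $(P,Z)$, where $P$ is a probability on $\cI$ and $Z$ is a signed measure such that $P+Z$ and $P-Z$ are probabilities. The measure $Z$ records the last direction of improvement. The initial state is $(\mu,0)$. The parameters of stage $s$ are
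\[
N=\bigl\lceil2^{\sqrt s}\bigr\rceil,\qquad T=s^4N,\qquad L=2T+s^2N,\qquad M=s^2(2L+2),\qquad\theta=e^{-s^2/2}.
\]
We add a subscript $s$ when needed. A stage is built in three layers.

\paragraph{First layer: the core routine ($L$ rounds).}
\begin{enumerate}
\item \emph{Audit} ($T$ rounds). The \emph{probes} are the distributions $P$, $P+Z$, $P-Z$ and $\delta_i$ for $i\in\cI$, regarded as distinct even if some coincide. Their respective weights $\pi(U)$ are $1/3$, $1/6$, $1/6$ and $P(i)/3$, so that $\sum_U\pi(U)\,U=P$. In each round, draw a probe from $\pi$ and play a label drawn from that probe.

A probe is \emph{heavy} if $\pi(U)\ge8s^2/T$. If a heavy probe $U$ was drawn $n_U$ times with average reward $\widehat c_U$ (zero if $n_U=0$), set
\[
J(U)=\bigl\{v\in[0,1]:\ n_U\,\vartheta(v,\widehat c_U)^2\le s^2\bigr\}\,.
\]
Choose heavy probes $U,U'$ maximizing $F=\pi(U)\bigl(\min J(U')-\max J(U)\bigr)$. Let $m$ be the largest integer in $\{1,\ldots,N\}$ such that $8s^3B(m)\le FT$, and put $b=2sB(m)$. If there is no such integer, the routine is \emph{idle}: it draws from $P$ in all remaining rounds and returns $Q=P$.

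\item \emph{Earn} ($T$ rounds). Draw from the probability $P+\pi(U)(U'-U)$.

\item \emph{Try} ($s^2$ slots of $N$ rounds). In slot $k$, run copy $k$ of $\phi$ for $m$ rounds; that is, play $(k,y)$, where $y$ lists the bits received so far in the slot. The \emph{score} of this trial is the running sum of the differences between its bits and $\widehat c_P$. Abort the trial as soon as the score is below $-2b$. Draw from $P$ in all unused rounds.

\item If some trial that was not aborted has a final score of at least $2b$, the routine \emph{accepts}. It then returns the empirical distribution $Q$ of the labels played in such a trial with the highest score. Otherwise it returns $Q=P$.
\end{enumerate}
Let $I_1,\ldots,I_L$ be the labels played by the routine, and let $I_{L+1}$ be a draw from $Q$, which is not played. For $0\le j\le L$, let $\Pi_{t,j}$ be the law that $I_t$ would have if the $L$ rewards were replaced by an independent string, uniform among those with exactly $j$ ones. This law does not depend on the environment.

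\paragraph{Second layer: the job ($M$ rounds).}
\begin{enumerate}
\item Draw a label from $P$. In the second round, play it again if its reward was $1$, and draw afresh from $P$ otherwise.
\item Draw from $P$ for $L$ rounds. Let $j$ be the number of ones received in these rounds.
\item With probability $1-\theta$, run the core routine. With probability $\theta$, run the \emph{mirror}: for $t=1,\ldots,L$, draw from
\begin{equation}\label{eq:mirror}
P-\frac{1-\theta}{\theta}\,\bigl(\Pi_{t,j}-P\bigr)\,,
\end{equation}
and let $Q$ be the measure~\eqref{eq:mirror} for $t=L+1$. We shall prove that these are probabilities.
\item Draw from $P$ until round $M$.
\end{enumerate}
Let $D_u$ be the distribution used in round $u$ of the job. It is $P$ during an audit, a Dirac mass during a trial, and a Dirac mass or $P$ when $u=2$.

\paragraph{Third layer: random timing ($4M$ rounds).}
To \emph{spread} a procedure of $H$ rounds, draw $\tau$ uniformly from $\{0,\ldots,H-1\}$, play from $P$ for $\tau$ rounds, run the procedure, and then replay its labels in the same order until $2H$ rounds have elapsed. The rewards of the added rounds are ignored. A stage consists of the job, spread twice. With $\omega_u=(2M-u+1)/(2M^2)$, the next state is
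\begin{equation}\label{eq:update}
P'=P+\sum_{u=1}^M\omega_u(D_u-P)+\frac{Q-P}4+\frac{D_2-P}M\,,
\end{equation}
together with $Z'=(Q-P)/4$ after an acceptance or a mirror, and $Z'=(1-2s^{-2})Z$ otherwise.

Since $\omega_u\le1/M$ and $D_u=P$ for $u>M/s^2$, we have
\begin{equation}\label{eq:keep}
P'\ge P/2+Q/4\quad\text{always},\qquad P'\ge(1-2s^{-2})P\quad\text{if }Q=P\,.
\end{equation}
Hence $(P',Z')$ is again a state, and $P_s\ge2^{-s}\mu$ at every stage.

\section{Main results}\label{sec:main}

We first state the guarantees of AET, then apply them to particular classes, and finally show that the general bound cannot be improved.

\subsection{Monotonicity and upper bounds for the regret of AET}

\begin{theorem}[Monotonicity]\label{th:mono}
For all $\cX$, $\phi$, $B$ and $\lambda$, the strategy AET is well defined and monotone.
\end{theorem}

No assumption on $\phi$ or on the environment is involved. In particular, the expected reward does not fall even if the model for which $\phi$ was designed is wrong.

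\begin{theorem}[Regret bounds for AET]\label{th:upper}
There is an absolute constant $C$ such that the following holds with $\Lambda_n=C\ln^C(n+2)$. Consider an environment with mean $f$ such that $\phi$ meets $B$ at $f$. Then AET satisfies, for all $n\ge1$:
\begin{enumerate}
\item[(a)] if $\bar m(n)$ is the largest integer $m$ with $m^{3/2}B(m)\le n$, then
\[
f^*-\E f(X_n)\le\Lambda_n\,\eps\bigl(\bar m(n)\bigr)\,;
\]
\item[(b)] if $\Delta=f^*-\lambda f$, $\kappa\in(0,1]$ and $p=\lambda\{f\ge\lambda f+\kappa\Delta\}$, then
\[
f^*-\E f(X_n)\le\Lambda_n\left(\frac{\eps(n)}\kappa+\min\Bigl\{\Delta,\ \frac1{\kappa\sqrt{pn}}\Bigr\}\right);
\]
\item[(c)] for a finite $C_f$ that depends on $f$ and on the inputs, but not on $n$,
\[
f^*-\E f(X_n)\le C_f\,\Lambda_n\,\eps(n)\,.
\]
\end{enumerate}
\end{theorem}

For the rate associated with a bound $\tO(n^\gamma)$, the integer $\bar m(n)$ is of order $n^{2/(3+2\gamma)}$ up to logarithmic factors. Summing (a) and (c) over the rounds therefore gives the following.

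\begin{corollary}\label{cor:exp}
Let $1/2\le\gamma<1$. If some strategy has regret $\tO(n^\gamma)$ on a class $\cF$, then some monotone strategy has regret
\[
\tO\bigl(n^{(1+4\gamma)/(3+2\gamma)}\bigr)
\]
on $\cF$. The same strategy has regret $\tO(n^\gamma)$ at each fixed $f\in\cF$.
\end{corollary}

\subsection{Classes on which the rate is preserved}

Part (b) preserves the rate uniformly whenever one measure $\lambda$ gives enough mass to arms that are clearly better than its average. This is automatic in the setting of~\cite{BMSS}. Recall that a \emph{dissimilarity} is any map $\ell:\cX^2\to[0,\infty)$ that vanishes on the diagonal, and that $f$ is \emph{weakly Lipschitz} if
\[
f^*-f(y)\le f^*-f(x)+\max\bigl\{f^*-f(x),\,\ell(x,y)\bigr\}\qquad\text{for all }x,y\in\cX\,.
\]
Let $\cF_\ell$ be the class of measurable weakly Lipschitz functions with values in $[0,1]$.

For the second statement below, suppose also that $\cX$ has a binary tree of coverings satisfying Assumption~A1 of~\cite{BMSS} with parameters $\nu_1,\rho$. In particular, its $2^h$ cells of depth $h$ are nonempty, cover $\cX$, and have diameter at most $\nu_1\rho^h$. Let $\cF_{\ell,d}$ consist of the $f\in\cF_\ell$ such that, for each $h$, the supremum of $f$ is at least $f^*-2\nu_1\rho^h$ on at most $C_0\rho^{-dh}$ cells of depth $h$, where $C_0\ge1$ is fixed. This count is the form in which the near-optimality dimension enters the analysis of HOO. The proof in~\cite[Section~A.1]{BMSS} shows that HOO has regret $\tO(n^{(d+1)/(d+2)})$ on $\cF_{\ell,d}$.

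\begin{theorem}[Classes with a logarithmic price]\label{th:classes}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\ell$ be any dissimilarity and $B$ any rate. If some strategy has regret at most $B(n)$ on $\cF_\ell$ for all $n$, then some monotone strategy has regret $\tO(B(n))$ on $\cF_\ell$.
\item[(ii)] For each $d\ge0$, some monotone strategy has regret $\tO(n^{(d+1)/(d+2)})$ on $\cF_{\ell,d}$.
\item[(iii)] If some strategy has regret at most $B(n)$, for all $n$, on a class of concave functions on a convex body of $\mathbb R^D$, then some monotone strategy has regret $\tO\bigl(DB(n)+D^{3/2}\sqrt n\bigr)$ on that class.
\end{enumerate}
\end{theorem}

The case $d=0$ of (ii) retains the dimension-free rate $\sqrt n$ of HOO. Statement (iii) applies, for instance, to the $\tO(\mathrm{poly}(D)\sqrt n)$ bound of~\cite{AFHKR}.

\subsection{Optimality of the exponent}

\begin{theorem}[Lower bound]\label{th:lower}
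For each $\gamma\in[1/2,1)$ there are a countable space $\cX$, a class $\cF$ and constants $c_\gamma,n_\gamma>0$ with the following properties. Some strategy has regret $O(n^\gamma\ln n)$ on $\cF$. On the other hand, let $n\ge n_\gamma$ and consider a strategy such that
\begin{equation}\label{eq:weak}
\sum_{t=1}^n\E f(X_t)\ \ge\ n\,\E f(X_1)-\frac18\,n^{2\gamma/(3+2\gamma)}
\end{equation}
in all Bernoulli environments with $f\in\cF$. Then its regret on $\cF$ at time $n$ is at least
\[
c_\gamma\,n^{(1+4\gamma)/(3+2\gamma)}\,.
\]
In particular, this bound holds for every monotone strategy.
\end{theorem}

Condition~\eqref{eq:weak} is much weaker than monotonicity. It concerns a single known horizon and only the environments of the class, it compares with the first round only, and it tolerates a growing deficit. Corollary~\ref{cor:exp} attains the same exponent with exact monotonicity at all times and in all environments.

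\section{Discussion}\label{sec:disc}

\subsection{Where the exponent comes from}

The following is an informal summary of the two proofs. Suppose that the current average reward is $c$ and that $\phi$ would do much better within $m$ rounds. Then $\phi$ must be able to tell the environment from the constant environment $c$. So some of the $m$ arms that it plays when fed with $\Ber(c)$ bits have means that differ from $c$. At worst there is only one such arm, and it is a bad one.

By Remark~\ref{rem:inv}, a single initial distribution has to serve all levels $c$, and $m$ observations distinguish about $\sqrt m$ levels. The bad arm may therefore have mass only $m^{-3/2}$. Avoiding it gains $m^{-3/2}$ per round, while a run of $\phi$ may lose $B(m)$. Paying for the run takes $m^{3/2}B(m)$ rounds.

After one successful trial, the better arms that it found pay for the later ones. This is why the rate at a fixed function is unaffected.

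\subsection{Relation to previous works}

Several ingredients have precedents.
\begin{itemize}
\item Keeping a rule slightly worse than necessary, so that later improvements can absorb later mistakes, is the regularization idea of~\cite{BDKMMS}.
\item Earning a surplus before exploring is the principle of conservative bandits~\cite{WSLS}. Placing exploration at random times among exploitation rounds is standard in incentivized exploration~\cite{MSS}.
\item The first two rounds of the job, which gain exactly the variance of $f$, are a step of the linear reward--inaction rule; see~\cite{LT,BMS}.
\item Extracting a distribution of arms by feeding a learner with coin flips is used by Hanneke and Wang~\cite{HW}. Arms whose rewards encode the address of a better arm appear in~\cite{AKS}.
\item The mixture $\KT$ is that of Krichevsky and Trofimov; we use the bound of~\cite{WST}. Lemma~\ref{lem:info} is a form of the subadditivity of the Hellinger distance (compare~\cite{Jay}).
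\end{itemize}
The parts that we believe to be new are the exact cancellation by the mirror, the argument that a usable improvement of size $m^{-3/2}$ always exists, and the matching lower bound. The word ``monotone'' has other meanings in bandit problems, concerning bids~\cite{Sli} or the order of the arms played~\cite{Chen}, which are unrelated to ours.

\subsection{Limitations}

Our results are statistical. We give no efficient implementation of the mirror, and the constants and logarithmic factors are large. AET needs the target rate $B$. In Theorem~\ref{th:classes}(ii) it therefore needs $d$ and $C_0$, which HOO does not. Finally, we determine the worst price over all classes with a given exponent, but not the price of each individual class.

\appendix
\section{Proofs}

We use two sets of elementary facts. First, for $u=\sin^2\alpha$ and $v=\sin^2\alpha'$ with $\alpha,\alpha'\in[0,\pi/2]$, and $\vartheta=\vartheta(u,v)$,
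\begin{equation}\label{eq:angle}
|u-v|=\sin\vartheta\,\sin(\alpha+\alpha')\,,\qquad \vartheta^2/3\le|u-v|\le\vartheta\,,\qquad\sqrt{uv}+\sqrt{(1-u)(1-v)}=\cos\vartheta\,.
\end{equation}
The lower bound follows from $\sin(\alpha+\alpha')\ge\sin\vartheta$. By Jensen's inequality, the Kullback--Leibler divergence between $\Ber(u)$ and $\Ber(v)$ is at least $-2\ln\cos\vartheta\ge\vartheta^2$.

Second, for $m\ge1$, $c\in[0,1]$ and $y\in\{0,1\}^m$, we have by~\cite[Lemma~1]{WST}
\begin{equation}\label{eq:KT}
\Ber(c)^{\otimes m}(y)\le2\sqrt m\ \KT(y)\,.
\end{equation}
Call a law on $\{0,1\}^m$ \emph{flat} if its coordinates are independent $\Ber(c)$ bits for some $c$, except possibly for one coordinate with a fixed value. Under $\KT$, each value of a bit has conditional probability at least $1/(2m)$ given the other bits. Hence every flat law is at most $4m^{3/2}\,\KT$.

In stage $s$, the letter $K$ denotes quantities bounded by $2^{Cs}$ for an absolute constant $C$. It may change from line to line. Note that $N,T,L,M\le K$. Inequalities that hold for all $s$ beyond an absolute constant are ensured by the choice of $s_0$.

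\subsection{Proof of Theorem~\ref{th:mono} (monotonicity)}

We condition on the preliminary draws and on the past at the start of stage $s$. Then $f$ is an arbitrary function $\cI\to[0,1]$, and the state is fixed, with $P\ge2^{-s}\mu$. Put
\[
c=Pf\,,\qquad g=f-c\,,\qquad V=Pg^2\,.
\]
Call a run of the core routine \emph{accurate} if the following two conditions hold.
\begin{itemize}
\item Every heavy probe satisfies $Uf\in J(U)$ and $n_U\ge T\pi(U)/2$.
\item In every trial, all partial sums of the differences between the bits and their conditional means are at most $s\sqrt m$ in absolute value.
\end{itemize}

\begin{lemma}\label{lem:core}
A run is accurate with probability at least $1-Ke^{-s^2}$. In an accurate run:
\begin{enumerate}
\item[(1)] the score of a trial is always within $b$ of the sum of $g$ over the labels it has played;
\item[(2)] all partial sums of $D_ug$ over the rounds of the routine are nonnegative;
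\item[(3)] $Qg\ge2s\,\eps(m)$ if the routine accepts, and $Qg=0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $T$ heavy probes. Given the sequence of probes, Chernoff's bound gives $\P(Uf\notin J(U))\le2e^{-s^2}$. Also $\P(n_U<T\pi(U)/2)\le e^{-T\pi(U)/8}\le e^{-s^2}$. The Hoeffding--Azuma inequality, applied given the audit, and a union bound deal with the trials.

In an accurate run, $|\widehat c_P-c|\le s\sqrt{6/T}\le s/\sqrt m$. The error of a score is thus at most $2s\sqrt m\le b$, which is (1). A score never goes below $-2b-1$, so the partial sums of $g$ within a trial are at least $-4b$. All trials together lose at most $4bs^2=8s^3B(m)\le FT$. Each of the $T$ earning rounds, which come first, has $D_ug=\pi(U)(U'f-Uf)\ge F$. All other rounds have $D_ug=0$. This proves (2). Finally, an accepted trial has $Qg\ge(2b-b)/m=2s\,\eps(m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mono}]
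Let $A$ be the event that the core routine is not idle. We write $\P_f$ for the law of the routine in the true environment, and $\P_c$ for its law when it is fed with independent $\Ber(c)$ bits.

\medskip\noindent\textbf{First step.} We establish two bounds.
\begin{align}
&\text{Given the probes, if the audit bits have a flat law, then }\P(A)\le Ke^{-s^2}.\label{eq:alarm}\\
&\text{Given the audit, if the later bits have a flat law, then each $I_t$, $t>T$, has law at most }KP.\label{eq:dom}
\end{align}
With independent bits of a common mean, all the intervals $J(U)$ contain this mean except with probability $2Te^{-s^2}$, and then $F\le0$. The same bound holds for the mixture $\KT$, and~\eqref{eq:alarm} follows by domination.

For~\eqref{eq:dom}, note that a heavy probe satisfies $U\le P/\pi(U)\le TP$. The earning rounds therefore use a law at most $(1+T)P$. A given round of slot $k$ either draws from $P$ or plays $(k,y)$, where $y$ is the string of earlier bits of the slot. The probability of a given $y$ is at most
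\[
4N^{3/2}\,\KT(y)\le K\mu(k,y)\le K2^sP(k,y)\,.
\]
Finally, $Q\le P+\sum_{T<t\le L}\delta_{I_t}$, which deals with $t=L+1$.

\medskip\noindent\textbf{Second step.} We show that the mirror is well defined and compute its effect. For $t\le T$ we have $\Pi_{t,j}=P$. For $t>T$, the label $I_t$ is a fresh draw from $P$ outside $A$, so that
\[
\Pi_{t,j}-P=\E\bigl[\one_A(\delta_{I_t}-P)\bigr]\le\E\bigl[\one_A\delta_{I_t}\bigr]\,.
\]
The uniform law on strings with $j$ ones is at most $(L+1)\,\Ber(j/L)^{\otimes L}$. By~\eqref{eq:alarm} and~\eqref{eq:dom}, $\Pi_{t,j}-P\le Ke^{-s^2}P\le\theta P$. Hence~\eqref{eq:mirror} is a probability.

The count $j$ is binomial with parameters $L$ and $c$. The average of $\Pi_{t,j}$ over $j$ is therefore the law of $I_t$ under $\P_c$. Define
\[
\chi_t=\E_f\,g(I_t)-\E_c\,g(I_t)\quad(1\le t\le L+1)\,,\qquad\xi_u=\E[D_ug]\quad(1\le u\le M)\,.
\]
Then $\xi_2=P(fg)=V$. Combining the two branches of the job gives $\xi_{L+2+t}=(1-\theta)\chi_t$ for $1\le t\le L$, and $\E[Qg]=(1-\theta)\chi_{L+1}$. All other $\xi_u$ vanish. In the next two steps we prove that
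\begin{equation}\label{eq:claim}
\chi_1+\cdots+\chi_t\ge-V/M\quad\text{for all }t\le L\,,\qquad\chi_{L+1}\ge-V/M\,.
\end{equation}

\medskip\noindent\textbf{Third step.} Suppose that $V\ge e^{-s^2/2}$. By Lemma~\ref{lem:core}, the partial sums of $\E_fg(I_t)$ for $t\le L$ are at least $-Ke^{-s^2}$, and so is $\E_fg(I_{L+1})$. Moreover, $|\E_cg(I_t)|\le\P_c(A)\le Ke^{-s^2}$. Since $Ke^{-s^2}\le Ke^{-s^2/2}V\le V/M$, we obtain~\eqref{eq:claim}.

\medskip\noindent\textbf{Fourth step.} Suppose that $V<e^{-s^2/2}$. We show that $|\chi_t|\le Ke^{-s^2/4}V$ for every $t$, which implies~\eqref{eq:claim}. For $t\le T$ we have $\chi_t=0$, so let $t>T$.

Condition on the sequence of probes, whose law is the same under $\P_f$ and $\P_c$. Let $\mathbf y$ be the vector of bits obtained from heavy probes. The rest of the routine depends on the audit only through $\mathbf y$. Let $h_f(\mathbf y)$ and $h_c(\mathbf y)$ be the conditional expectations of $g(I_t)$ under the two laws. Both vanish outside $A$, so it suffices to bound
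\begin{equation}\label{eq:split}
\P_f(A)\,\max|h_f-h_c|\ +\ \max|h_c|\sum_{\mathbf y\in A}\bigl|\P_f(\mathbf y)-\P_c(\mathbf y)\bigr|\,.
\end{equation}
By~\eqref{eq:dom} and the Cauchy--Schwarz inequality, $|h_c|\le K\sqrt V$.

Next we prove that $|h_f-h_c|\le KV$. Replace the rewards of rounds $u=T+1,\ldots,t-1$ by $\Ber(c)$ bits, one at a time and in this order. The replacement at round $u$ changes the expectation of $g(I_t)$ by
\[
-\,\E_c\bigl[g(I_u)\,(G_1-G_0)\,\big|\,\mathbf y\bigr]\,.
\]
Here $G_z$ is the expectation of $g(I_t)$ given the history up to the choice of $I_u$, when bit $u$ is set to $z$ and the later bits come from $f$. Couple this continuation with the one in which the later bits are $\Ber(c)$. As long as they agree, they separate in round $v$ with probability $|g(I_v)|$. As $|g|\le1$, it follows that $|G_z|$ is at most the expectation of $\sum_{u<v\le t}|g(I_v)|$ in the second continuation. Thus $|h_f-h_c|$ is bounded by a sum of at most $2(L+1)^2$ terms of the form $\E|g(I_u)g(I_v)|$, each computed under a flat law. By Cauchy--Schwarz and~\eqref{eq:dom}, each term is at most $KV$.

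Finally, the coordinates of $\mathbf y$ are independent, and under $\P_f$ their means differ from $c$ by at most $\zeta=\sqrt{TV}$, because $U\le TP$ for heavy probes. Hence $\P_f(A)\le Ke^{-s^2}+T\zeta\le Ke^{-s^2/4}$. Now change these means to $c$ one at a time. One change contributes to the sum in~\eqref{eq:split} at most $\zeta$ times the sum of two probabilities of $A$, computed with that coordinate fixed to $0$ and to $1$. Each of the two laws is within $T\zeta$ of a flat law in total variation. By~\eqref{eq:alarm},
\[
\sum_{\mathbf y\in A}\bigl|\P_f(\mathbf y)-\P_c(\mathbf y)\bigr|\le2T\zeta\bigl(Ke^{-s^2}+T\zeta\bigr)\le Ke^{-s^2/4}\sqrt V\,.
\]
Both terms of~\eqref{eq:split} are therefore at most $Ke^{-s^2/4}V$.

\medskip\noindent\textbf{Fifth step.} Since $\xi_2=V$, inequalities~\eqref{eq:claim} and the update~\eqref{eq:update} yield
\begin{equation}\label{eq:cons}
\Xi_t:=\xi_1+\cdots+\xi_t\ge0\quad(t\le M)\,,\qquad\E[P'g]\ge\sum_{u=1}^M\omega_u\xi_u\,.
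\end{equation}
In round $t$ of a spread procedure of original length $H$, each of the original rounds $1,\ldots,\min\{t,H\}$ is played or replayed for exactly one value of $\tau$. For the other values of $\tau$ the label is drawn from $P$. After one spreading, the expectation of $g$ in round $t$ is thus $\Xi_{\min\{t,M\}}/M$. After two, it is
\[
\frac1{2M^2}\sum_{v=1}^{\min\{t,2M\}}\Xi_{\min\{v,M\}}\,.
\]
By~\eqref{eq:cons} this is nonnegative and nondecreasing in $t$, and its last value is $\sum_u\omega_u\xi_u\le\E[P'g]$.

The stages have deterministic lengths. Removing the conditioning, we see that during stage $s$ the expected reward is nondecreasing and lies between $\E[P_sf]$ and $\E[P_{s+1}f]$. This proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper} (regret bounds for AET)}

We begin with four lemmas. Throughout, $\phi$ meets $B$ at $f$. Define
\[
v(c)=\int\vartheta\bigl(f(x),c\bigr)^2\,d\bar\lambda(x)\,.
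\]
The first lemma shows that this quantity cannot be too small when $\phi$ improves on the level $c$.

\begin{lemma}\label{lem:info}
If $c\in[0,1]$ and $f^*-c\ge8\eps(m)$, then
\[
\sum_{t=1}^m\int\vartheta\bigl(f(x),c\bigr)^2\,dq_{t,c}(x)\ge\frac1{100}\qquad\text{and}\qquad v(c)\ge\frac{a_m}{400\sqrt m}\,.
\]
\end{lemma}

\begin{proof}
Here $\P_f$ and $\P_c$ denote the laws of $m$ rounds of $\phi$ with Bernoulli rewards of means $f$ and $c$. Let $\vartheta_t=\vartheta(f(X_t),c)$, $\Theta_t=\sum_{u\le t}\vartheta_u^2$ and $G=\{\Theta_m\le1/4\}$. On $G$ we have $\sum_t(f(X_t)-c)\le\sqrt m/2$, and hence $R_m\ge4B(m)$. By Markov's inequality, $\P_f(G)\le1/4$.

Let $W_t$ be the square root of the likelihood ratio of $\Ber(f(X_t))$ to $\Ber(c)$ at the $t$-th reward. Under $\P_c$, given the past and $X_t$, it has mean $\cos\vartheta_t$ and second moment at most one. Put
\[
W=\prod_{t\le m:\ \Theta_t\le1/4}\frac{W_t}{\cos\vartheta_t}\,.
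\]
The condition $\Theta_t\le1/4$ is decided before the $t$-th reward, so $\E_cW=1$. The product of the $\cos^2\vartheta_t$ over these indices is at least $3/4$. Therefore $\E_cW^2\le4/3$ and
\[
\P_f(G)\ge\E_c\Bigl[\one_G\prod_{t\le m}W_t^2\Bigr]\ge\frac34\bigl(\E_c[\one_GW]\bigr)^2\,.
\]
If $\E_c\Theta_m<1/100$, then $\P_c(G^c)\le1/25$, and Cauchy--Schwarz gives $\E_c[\one_GW]\ge1-\sqrt{4/75}\ge3/4$. This yields $\P_f(G)\ge27/64$, a contradiction. The first claim is proved. The second follows because $\bar\lambda\ge\frac{a_m}{4\sqrt m}\sum_{t\le m}q_{t,c}$ by~\eqref{eq:KT}.
\end{proof}

Let $r_s=f^*-P_sf\in[0,1]$. We may generate the bits of the trials from independent uniform variables attached to the rounds of the slots. These variables define, at each stage, $s^2$ uninterrupted runs of length $N_s$, of which the actual trials are initial segments. Unconditionally, these are independent runs of $\phi$.

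Call stage $s$ \emph{good} if the mirror is not used, the core routine is accurate, and for each $m\le N_s$ at least one of the uninterrupted runs has $R_m\le2B(m)$. By Markov's inequality and Lemma~\ref{lem:core},
\begin{equation}\label{eq:bad}
\P(\text{stage $s$ is not good})\le\theta+Ke^{-s^2}+N_s2^{-s^2}\le4^{-s}\,.
\end{equation}
For integers $1\le m\le H$, an \emph{$(H,m)$--witness} of a state is a pair of probes $(U,U')$ such that
\[
\min\{\pi(U),\pi(U')\}\ \vartheta(Uf,U'f)^2\ge\frac1H\qquad\text{and}\qquad\pi(U)\,(U'f-Uf)\ge\frac{B(m)}H\,.
\]

\begin{lemma}\label{lem:progress}
If stage $s$ is good, then $r_{s+1}\le r_s+2/M_s$. If moreover its state has an $(H,m)$--witness with $H\le N_s$, and $r_s\ge12s\,\eps(m)$, then $r_{s+1}\le7r_s/8+2/M_s$.
\end{lemma}

\begin{proof}
The weights $\omega_u$ are positive, decreasing and at most $1/M$. By Lemma~\ref{lem:core}(2) and summation by parts, the rounds of the core routine contribute a nonnegative amount to $\sum_u\omega_uD_ug$. Only round $2$ remains, so~\eqref{eq:update} gives $r_{s+1}\le r_s-Qg/4+2/M$. Since $Qg\ge0$, the first claim follows.

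Let $(U,U')$ be a witness and $\vartheta=\vartheta(Uf,U'f)$. Both probes have weight at least $1/(N_s\vartheta^2)$. They are thus heavy, and their intervals have angular radius at most $\sqrt2\,\vartheta/s\le\vartheta/8$. Each interval therefore lies within angular distance $\vartheta/4$ of the true mean. By the first identity in~\eqref{eq:angle} and $\sin(\vartheta/2)\ge(\sin\vartheta)/2$,
\[
\min J(U')-\max J(U)\ge(U'f-Uf)/2\,.
\]
Hence $FT\ge s^4B(m)/2\ge8s^3B(m)$, and the routine selects a horizon $m'\ge m$. With $b=2sB(m')$, we have $m'r_s\ge6b$.

Consider an uninterrupted run with $R_{m'}\le2B(m')\le b$. After $t\le m'$ rounds, its sum of $g$ equals $tr_s-R_t\ge tr_s-b$, and its score is at least $tr_s-2b$. The trial is therefore not aborted, and it ends with a score of at least $m'r_s-2b\ge2b$. The routine accepts, and $Qg\ge r_s-3b/m'\ge r_s/2$.
\end{proof}

From now on we fix $S\ge s_0$ and put $N=N_S$ and $S'=S+\lceil6\sqrt S\rceil\le2S$.

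\begin{lemma}\label{lem:reduce}
Let $\Omega$ be an event determined by the preliminary draws, and let $\beta\ge24S\,\eps(N)$. Suppose that on $\Omega$, for every $w\in(0,1]$, every state with $P\ge w\mu$ and $r:=f^*-Pf>\beta/w$ has an $(N,m)$--witness for some $m$ with $r\ge24S\,\eps(m)$. Then $\E[r_{S'}]\le C\beta+\P(\Omega^c)$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $j$ be the last stage before $S$ that is not good, with $j=s_0-1$ if there is none. Put $w=2^{-j-2}$. By~\eqref{eq:bad}, $\E[1/w]$ is bounded by an absolute constant, and all stages from $S$ on are good except with probability $1/N$. Assume that they are good and that $\Omega$ holds. Let $S\le s<S'$.

Suppose first that some stage strictly between $j$ and $s$ accepted, and let $i$ be the last one. By Lemma~\ref{lem:core}(3) and the update of $Z$,
\[
Z_sf\ge\frac{i\,\eps(N_i)}2\prod_{u>i}(1-2u^{-2})\ge3\,\eps(N_s)\,.
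\]
So $(P_s-Z_s,P_s+Z_s)$ is an $(N_s,N_s)$--witness. If no such stage accepted, then $P_s\ge w\mu$ by~\eqref{eq:keep}, and the hypothesis supplies a witness whenever $r_s>\beta/w$. In both cases Lemma~\ref{lem:progress} gives
\[
r_{s+1}\le\max\{\beta/w,\ 7r_s/8\}+2/M_s\,.
\]
Since $(7/8)^{6\sqrt S}\le2/N$ and $\sum_{s\ge S}2/M_s\le1/N$, we get $r_{S'}\le\beta/w+3/N$. Take expectations and use $\beta\ge1/N$.
\end{proof}

Below, $\Lambda$ denotes quantities in $[1,CS^C]$, with $C$ absolute, which may change from line to line. The quantities $\Lambda^{(1)},\Lambda^{(2)},\Lambda^{(3)}$ are of the same kind but fixed, and are chosen large enough in this order.

\begin{lemma}\label{lem:pool}
There is an event $\Omega$, determined by the pool, with $\P(\Omega^c)\le1/N$, on which the following hold.
\begin{enumerate}
\item[(1)] For every closed half-line $E$ with $\bar\lambda\{f\in E\}\ge N^{-2}$, some pool label $k$ satisfies $f(k)\in E$ and $\mu(k)\ge\bar\lambda\{f\in E\}/\Lambda$.
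\item[(2)] If $P\ge w\mu$, $1\le m\le N$ and $B(m)\le wNv(Pf)/\Lambda^{(1)}$, then the state has an $(N,m)$--witness.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $q\in\{1,1/2,1/4,\ldots\}$ with $q\ge N^{-2}/2$, consider the smallest closed upper half-line and the smallest closed lower half-line $E$ with $\bar\lambda\{f\in E\}\ge q$. The values of the first $\lceil2(\ln N)/q\rceil$ pool points miss a given one of them with probability at most $N^{-2}$. Let $\Omega$ be the event that none of these $O(\ln N)$ misses occurs. Any half-line as in (1) contains one of the above with $q$ at least half its mass, which proves (1).

For (2), put $c=Pf$. The assumption implies $v(c)\ge\Lambda^{(1)}/N$, so the points with $\vartheta(f,c)^2<1/N$ contribute at most half of $v(c)$. Split the other points into $O(\ln N)$ classes, according to the dyadic size of $\vartheta(f,c)$ and the sign of $f-c$. We obtain $\eta>0$ and a closed half-line $E$ such that $\vartheta(\cdot,c)\ge\eta$ on $E\cap[0,1]$ and $\eta^2\,\bar\lambda\{f\in E\}\ge v(c)/\Lambda$. This mass is at least $N^{-2}$, so (1) gives a label $k$ with
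\[
\mu(k)\,\vartheta\bigl(f(k),c\bigr)^2\ge v(c)/\Lambda\,.
\]
The probes $P$ and $\delta_k$ have weights at least $w\mu(k)/3$, and $|f(k)-c|\ge\vartheta(f(k),c)^2/3$. Listed in increasing order of their means, they form a witness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Stage $s$ lasts at most $32s^6N_s$ rounds, and $N_{S'}\le16N_S$. Given $n$, take the largest $S$ such that stage $S'$ has started by round $n$. If there is none, then $n$ is bounded by an absolute constant and the theorem is trivial. Otherwise $n/\Lambda\le N\le n$ and $S\le(\log_2n)^2$. By the last step of the proof of Theorem~\ref{th:mono},
\[
f^*-\E f(X_n)\le\E[r_{S'}]\,.
\]
Replacing $n$ by $N$ changes each of the claimed bounds by a factor of at most $\Lambda$; for (a), note that $\bar m(N)\ge\bar m(n)/\Lambda$. It remains to check the hypothesis of Lemma~\ref{lem:reduce}, on the event of Lemma~\ref{lem:pool}, for suitable values of $\beta$. Let $P\ge w\mu$, $c=Pf$ and $r=f^*-c>\beta/w$.

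\medskip\noindent\textbf{Part (a).} Write $\bar m=\bar m(N)$, and take
\[
\beta=48S\Lambda^{(2)}\eps(\bar m)\,,\qquad m=\bigl\lfloor w\bar m/\Lambda^{(2)}\bigr\rfloor\,.
\]
We have $m\ge1$, since otherwise $\beta/w>1\ge r$. Then $\eps(m)\le2\Lambda^{(2)}\eps(\bar m)/w$, so $r\ge24S\,\eps(m)$. Lemma~\ref{lem:info} gives $v(c)\ge m^{-3/2}/\Lambda$. As $N\ge\bar m^{3/2}B(\bar m)$,
\[
wNv(c)\ge\frac w\Lambda\Bigl(\frac{\bar m}m\Bigr)^{3/2}B(m)\ge\frac{\Lambda^{(2)}}\Lambda\,B(m)\ge\Lambda^{(1)}B(m)\,.
\]
Lemma~\ref{lem:pool}(2) supplies the witness.

\medskip\noindent\textbf{Part (b).} Take $\beta=\Lambda^{(3)}\bigl(\eps(N)/\kappa+\min\{\Delta,1/(\kappa\sqrt{pN})\}\bigr)$ with $\Lambda^{(3)}\ge24S$. We exhibit an $(N,N)$--witness. Recall that $f(0)=\lambda f$ and $\pi(\delta_0)\ge w/9$.

If $r\ge2\Delta$, then $f(0)-c=r-\Delta\ge\Lambda^{(3)}\eps(N)/(2w)$. Since $\eps(N)^2\ge1/N$, the pair $(P,\delta_0)$ is a witness.

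If $r<2\Delta$, the minimum in $\beta$ cannot equal $\Delta$, and therefore
\[
\kappa\Delta\ge\frac{\Lambda^{(3)}}{2w}\Bigl(\eps(N)+\frac1{\sqrt{pN}}\Bigr)\,.
\]
In particular $p\ge1/N$. As $\bar\lambda\ge\lambda/2$, Lemma~\ref{lem:pool}(1) gives a label $k$ with $f(k)\ge f(0)+\kappa\Delta$ and $\pi(\delta_k)\ge wp/\Lambda$. The last display shows that $(\delta_0,\delta_k)$ is a witness.

\medskip\noindent\textbf{Part (c).} Let $\sigma^2$ be the variance of $f$ under $\bar\lambda$. By~\eqref{eq:angle}, $v(c)\ge\sigma^2$ for all $c$. If $\sigma>0$, take
\[
\beta=48S\Lambda^{(1)}\eps(N)/\sigma^2\,,\qquad m=\bigl\lfloor wN\sigma^2/\Lambda^{(1)}\bigr\rfloor\,.
\]
As in part (a), $m\ge1$ and $r\ge24S\,\eps(m)$. Lemma~\ref{lem:pool}(2) applies because $B(m)\le m$.

If $\sigma=0$, then $v(\lambda f)=0$. Lemma~\ref{lem:info} forces $\Delta<8\eps(n)$ for all $n$, and part (b) with $\kappa=1$ concludes the proof.
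\end{proof}

\subsection{Proof of Theorem~\ref{th:classes} (classes with a logarithmic price)}

In each case we choose $\lambda$, bound $p$ from below, and sum Theorem~\ref{th:upper}(b) over the rounds, using $\sum_{t\le n}\eps(t)\le2B(n)$.

\medskip\noindent\textbf{Part (i).} Take $\lambda=\sum_ta_tq_{t,1/2}$ and $\kappa=1/2$. Fix $f\in\cF_\ell$ and $n$. It suffices to prove that $\min\{\Delta,(pn)^{-1/2}\}=\tO(\eps(n))$, so we may assume that $\Delta\ge16\eps(n)$. Let $m\le n$ be the smallest integer with $\Delta\ge16\eps(m)$. Then $m\ge2$ and $\Delta\le32\eps(m)$.

Consider the function
\[
\tilde f=\frac12+\max\Bigl\{0,\ \frac\Delta2-(f^*-f)\Bigr\}\,.
\]
It satisfies $\tilde f^*-\tilde f=\min\{f^*-f,\Delta/2\}$. The weak Lipschitz inequality for $\tilde f$ is trivial when $f^*-f(x)\ge\Delta/2$ and is inherited from $f$ otherwise. Hence $\phi$ meets $B$ at $\tilde f$.

Apply the first inequality of Lemma~\ref{lem:info} to $\tilde f$ with $c=1/2$. The function $\vartheta(\tilde f,1/2)$ is at most $\Delta$ and vanishes outside $\{f\ge\lambda f+\Delta/2\}$. Thus $p\ge a_m/(100\Delta^2)$, and
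\[
\frac1{\sqrt{pn}}\le\frac{320\,\eps(m)}{\sqrt{a_mn}}\le C\ln(n+1)\,\frac{B(m)}{\sqrt{mn}}\le C\ln(n+1)\,\eps(n)\,.
\]

\medskip\noindent\textbf{Part (ii).} Let $\phi$ be HOO. Choose a point in each cell, let $\lambda_h$ be the empirical distribution of the $2^h$ points of depth $h$, and take $\lambda=\sum_{h\ge0}a_{h+1}\lambda_h$ and $\kappa=1/2$. We may assume that $\Delta\ge1/n$. Let $h=O(\ln n)$ be the smallest depth with $\nu_1\rho^h\le\Delta/2$. On some cell of depth $h$ the supremum of $f$ is $f^*$. By the weak Lipschitz property, $f\ge f^*-\nu_1\rho^h$ on that cell. Hence $p\ge a_{h+1}2^{-h}$.

Let $h'\le h$ be the largest depth with $\nu_1\rho^{h'}\ge\Delta/a_{h+1}$. Then $f^*-\lambda_{h'}f\le\Delta/a_{h'+1}\le\nu_1\rho^{h'}$. By Markov's inequality, at least half of the points of depth $h'$ satisfy $f\ge f^*-2\nu_1\rho^{h'}$, so that
\[
2^{h'}\le2C_0\rho^{-dh'}=O(\Delta^{-d})\,.
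\]
If there is no such depth, set $h'=0$, for which this bound also holds. The definitions of $h$ and $h'$ give $\rho^{-(h-h')}=O(1/a_{h+1})$, so $2^{h-h'}$ is at most a constant times a power of $\ln(n+2)$. Therefore $1/p=\tO(\Delta^{-d})$, and $\min\{\Delta,(pn)^{-1/2}\}=\tO(n^{-1/(d+2)})$.

\medskip\noindent\textbf{Part (iii).} Let $\lambda$ be uniform on the body and $\kappa=1/(4D)$. We may assume that $\Delta>0$. By Markov's inequality, the set $\{f^*-f\le(1+\kappa)\Delta\}$ has measure at least $\kappa/(1+\kappa)$. Contract it by the factor $1-2\kappa$ towards a point where $f^*-f\le\kappa\Delta$. By concavity, on the image,
\[
f^*-f\le(1-2\kappa)(1+\kappa)\Delta+2\kappa^2\Delta=(1-\kappa)\Delta\,.
\]
Hence $p\ge(1-2\kappa)^D\kappa/(1+\kappa)\ge1/(10D)$, which gives the claim. \qed

\subsection{Proof of Theorem~\ref{th:lower} (lower bound)}

\noindent\textbf{First step.} We define the class. A \emph{scale} is a power $N$ of $4$ such that $\eta_N:=N^{\gamma-1}\le1/4$. Write $[N]=\{1,\ldots,N\}$. The space $\cX$ consists of one arm $\mathsf O$ and, for each scale, of distinct arms
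\[
\mathsf A_N(i,y)\,,\qquad\mathsf B_N(i,y,l,u)\,,\qquad\mathsf C_N(i,y,z)\,,
\]
where $i\in[\sqrt N]$, $y,u\in[N]$, $l\in[3]$ and $z\in[N]^3$. Put $c_{N,i}=1/2+i/(4\sqrt N)$. The class $\cF$ contains two kinds of functions.
\begin{itemize}
\item The function $f_{N,i,y}$ equals $0$ at $\mathsf A_N(i,y)$, equals $c_{N,i}-\eta_N$ at the $3N$ arms $\mathsf B_N(i,y,\cdot,\cdot)$, and equals $c_{N,i}$ at all other arms of $\cX$.
\item The function $f_{N,i,y,z}$ differs from $f_{N,i,y}$ at four arms. It equals $0$ at $\mathsf B_N(i,y,l,z_l)$ for $l=1,2,3$, and $c_{N,i}+\eta_N$ at $\mathsf C_N(i,y,z)$.
\end{itemize}
All nonzero values lie in $[1/4,1]$.

\medskip\noindent\textbf{Second step.} We give a strategy with small regret for a known horizon $n\ge2$. To \emph{test} an arm is to play it $\lceil C\ln n\rceil$ times and to declare it null if all rewards are zero. The strategy goes through the scales $N\le n$ in increasing order.

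At scale $N$ it plays $\mathsf O$ for $\lceil CN\ln n\rceil$ rounds and selects the index $i$ whose level $c_{N,i}$ is closest to the average reward. It then tests the arms $\mathsf A_N(i,\cdot)$, and moves to the next scale if none is null. If $\mathsf A_N(i,y)$ is null, it tests the arms $\mathsf B_N(i,y,\cdot,\cdot)$. If it finds a null arm $\mathsf B_N(i,y,l,z_l)$ for each $l$, it plays $\mathsf C_N(i,y,z)$ until the end. If it does not, or if the scales are exhausted, it plays $\mathsf O$ until the end.

Let $N$ be the scale of the true function. For $C$ large, with probability at least $1-1/n$, all completed tests are correct, and so is the index selected at scale $N$ if that point is reached. Consider this event. If $N>n$, each round costs at most $\eta_N\le n^{\gamma-1}$. If $N\le n$, the strategy settles on an optimal arm after $O(N\ln n)$ rounds. Among these, $O(\ln n)$ are spent on null arms and the others cost at most $2\eta_N$ each. In both cases the regret is $O(n^\gamma\ln n)$. The doubling trick removes the need to know $n$.

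\medskip\noindent\textbf{Third step.} Consider a strategy satisfying~\eqref{eq:weak}. Let $N$ be the smallest scale with $N^{\gamma+3/2}\ge8n$. For $n$ large, $N\le4(8n)^{2/(3+2\gamma)}$.

The $N^{3/2}$ sets $\{\mathsf A_N(i,y)\}\cup\mathsf B_N(i,y,\cdot,\cdot)$ are disjoint, and the law of $X_1$ does not depend on the environment. Fix $(i,y)$ such that $X_1$ belongs to the corresponding set with probability at most $N^{-3/2}$. In the Bernoulli environment with mean $f=f_{N,i,y}$, we then have $\E f(X_1)\ge c_{N,i}-N^{-3/2}$.

Let $n_{\mathsf B}$ be the number of rounds, among the first $n$, spent on the arms $\mathsf B_N(i,y,\cdot,\cdot)$. No arm has a mean above $c_{N,i}$, so~\eqref{eq:weak} implies
\[
\eta_N\,\E[n_{\mathsf B}]\le nN^{-3/2}+\frac18\,n^{2\gamma/(3+2\gamma)}\le\frac{N^\gamma}4\,,\qquad\text{that is,}\qquad\E[n_{\mathsf B}]\le\frac N4\,.
\]

\medskip\noindent\textbf{Fourth step.} Keep the same environment and draw $z$ uniformly from $[N]^3$, independently of the run. The probability that the strategy plays, within $n$ rounds, one of the four arms at which $f_{N,i,y,z}$ differs from $f_{N,i,y}$ is at most
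\[
\frac{\E[n_{\mathsf B}]}N+\frac n{N^3}\le\frac14+\frac18<\frac12\,.
\]
Fix $z$ for which this probability is less than $1/2$. The two environments are identical until one of these arms is played. So under $f_{N,i,y,z}$ too, with probability at least $1/2$, the strategy does not play $\mathsf C_N(i,y,z)$ in the first $n$ rounds. Every other arm is suboptimal by at least $\eta_N$, and therefore
\[
\E[R_n]\ge\frac{n\,\eta_N}2=\frac{nN^{\gamma-1}}2\ge c_\gamma\,n^{1-2(1-\gamma)/(3+2\gamma)}=c_\gamma\,n^{(1+4\gamma)/(3+2\gamma)}\,.
\]
This concludes the proof. \qed

\end{document}
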